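\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Consistency for Hellinger and Total Variation
Estimators with Sublinearly Many Quantile Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hellinger and total variation distances between two distributions on the
real line can be estimated by counting samples, of sizes $m$ and $n$, in $T$
quantile bins of a reference sample. Cheng, Panagiotelis and Hyndman state that
these estimators are strongly consistent, and argue with $T$ held fixed while
the samples grow. We give a short, self-contained proof that allows all the
parameters to grow together. It assumes that each sample is i.i.d., that the
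reference distribution dominates the other two, that $T\to\infty$, and that
$T/\min(m,n)\to0$. The proof consists of a union bound, an approximation by step
functions, and a triangle inequality that handles both distances at once. The
distributions may have atoms and the three samples may depend on one another.
The condition $T/\min(m,n)\to0$ is automatic in the original order of limits,
although it is not written in the original statement. We show by example that,
for a joint limit, it can be neither removed nor weakened.
\end{abstract}

\section{Introduction}\label{introduction}

Manifold learning usually starts from a search for nearest neighbors, and this
search is expensive when each observation is a probability distribution.
\citet{Cheng2021} reduce its cost by binning every sample at the quantiles of a
common reference sample. Hellinger and total variation distances are then
estimated by Euclidean and Manhattan distances between vectors, for which fast
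search algorithms exist. Their main theorem says that the estimates converge to
the true distances. Our subject is the proof of that theorem.

Histograms with data-dependent bins have a long history. \citet{Chen1987} and
\citet{Zhao1990} prove almost sure convergence in norm of such density
estimates. \citet{Lugosi1996} give general conditions for almost sure $L_1$
convergence, based on a Vapnik--Chervonenkis inequality for families of
partitions. For divergences, \citet{Wang2005} use bins of equal empirical
probability to estimate the Kullback--Leibler divergence, and \citet{Silva2010}
treat more general partitions. \citet{Luo2018} use the inequality of Lugosi and
Nobel to obtain rates for a class of divergences that includes the two studied
here, but they assume Lipschitz densities, a tail bound and a bounded density
ratio. More recently, \citet{Stein2026} analyze a different estimator built from
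ranks.

There are thus two existing routes to the theorem. \citet{Cheng2021} import two
lemmas from \citet{Wang2005}, one on the convergence of empirical quantile bins
to population bins and one on empirical probabilities of converging bins. Both
need a fixed number of bins, and the remaining passage from sums to integrals is
asserted without proof. Alternatively, one can adapt the theory of
\citet{Lugosi1996}, which is the work closest to ours. This allows the number of
bins to grow. It requires the symmetrization behind the Vapnik--Chervonenkis
inequality, an estimate of a growth function, and a check that the bins shrink.

The proof given here needs none of these steps. It uses only Hoeffding's bound
for a binomial variable, the Borel--Cantelli lemma, and the density of step
functions in $L_1$. The devices themselves are old. Rounding to a grid of
quantiles is the classical proof of the Glivenko--Cantelli theorem and the
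simplest case of bracketing. A union bound over all unions of fixed cells is the
proof of the Bretagnolle--Huber--Carol inequality (see \citet{Vaart1996} for
both, and \citet{Devroye1983} for a related bound). Reduction to a dense class
of functions is standard for histograms \citep{Abou1976,Devroye1985}. Our
contribution is to observe that these devices suffice, once the grid is allowed
to grow in proportion to the sample size.

The statement also needs some care. \citet{Cheng2021} let the sample sizes $m$
and $n$ and the number of bins $T$ tend to infinity without relating them, and
their proof takes the limit in $T$ last. We prove the theorem in that sense, as
a special case of joint convergence whenever $T\to\infty$ and
$T/\min(m,n)\to0$. Read as an unrestricted joint limit, the original statement
is false. For identical continuous distributions, with an independent or pooled
reference sample, consistency fails whenever $T\to\infty$ and
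$T/\min(m,n)\not\to0$.

Section~\ref{distestimate} defines the estimators and contains the whole proof
of convergence. Section~\ref{regimes} recovers the original theorem, treats
pooled reference data, and shows that the growth condition is needed.
Section~\ref{conclusion} concludes.

\section{Distance estimation from a reference partition}\label{distestimate}

\subsection{Estimators of Hellinger and total variation distance}
\label{estimator}

Let $P$, $Q$ and $R$ be Borel probability measures on $\mathbb R$ with
$P,Q\ll R$, and put $p=dP/dR$ and $q=dQ/dR$. The two distances are
\[
H(P,Q)=\Big(\frac12\int(\sqrt p-\sqrt q)^2\,dR\Big)^{1/2},
\qquad
TV(P,Q)=\frac12\int|p-q|\,dR .
\]
They lie in $[0,1]$ and do not depend on the choice of dominating measure.

Let $(a_j)$, $(b_j)$ and $(c_j)$ be i.i.d.\ sequences from $P$, $Q$ and $R$,
defined on one probability space. We assume nothing about the dependence between
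the three sequences. Write $P_m$, $Q_n$ and $R_r$ for the empirical measures of
their first $m$, $n$ and $r$ terms. Given an integer spacing $1\le l\le r$, put
$T=\lceil r/l\rceil$, so that
\begin{equation}\label{eq:spacing}
T\le r\le Tl\le 2r .
\end{equation}
\citet{Cheng2021} write $l_r$ and $T_r$ for these numbers. If
$c_{(1)}\le\dots\le c_{(r)}$ are the order statistics of $c_1,\dots,c_r$, the
\emph{cut points} are $c_{(l)},c_{(2l)},\dots,c_{((T-1)l)}$ and the \emph{bins}
$I_1,\dots,I_T$ are
\[
(-\infty,c_{(l)}],\quad (c_{(l)},c_{(2l)}],\quad\dots,\quad
(c_{((T-1)l)},\infty).
\]
Ties are allowed, so a bin may be empty. The estimators are
\[
\hat H=\Big(\frac12\sum_{i=1}^T
\big(\sqrt{P_m(I_i)}-\sqrt{Q_n(I_i)}\big)^2\Big)^{1/2},
\qquad
\widehat{TV}=\frac12\sum_{i=1}^T|P_m(I_i)-Q_n(I_i)| .
\]

\subsection{Proof of convergence}\label{proof}

We use two textbook facts, whose brief proofs are recalled in
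Appendix~\ref{facts}. First, a binomial variable $X$ with parameters $m$ and
$\theta$ satisfies $\Pr(X/m-\theta>\epsilon)\le e^{-2\epsilon^2m}$ for
$\epsilon>0$ \citep{Hoeffding1963}. Second, the \emph{step functions}, meaning
finite linear combinations of indicators of half-lines $(-\infty,x]$, are dense
in $L_1(R)$.

The first lemma bounds the sampling error on all interval partitions at once, so
it does not matter how the bins were chosen. Its final assertion also follows
from the inequality of \citet{Lugosi1996}, which we do not use.

\begin{lemma}\label{lem:sampling}
Let $\mu_m$ be the empirical measure of the first $m$ terms of an i.i.d.\
sequence with law $\mu$ on $\mathbb R$. With probability one, for each rational
$\epsilon>0$ and all sufficiently large $m$, every partition of $\mathbb R$ into
finitely many intervals $J_1,\dots,J_S$ satisfies
\[
\frac12\sum_{i=1}^S|\mu_m(J_i)-\mu(J_i)|\le\epsilon+\frac{S}{\epsilon^2m}.
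\]
On this event, the sum tends to zero along any sequence of sample sizes and
partitions with $S/m\to0$.
\end{lemma}

\begin{proof}
Let $k=\lceil\epsilon^2m\rceil$. The quantiles of $\mu$ at levels
$1/k,\dots,(k-1)/k$ divide $\mathbb R$ into fewer than $2k$ nonrandom
\emph{pieces}: the quantiles themselves, and open intervals of mass at most
$1/k$. By Hoeffding's bound, the probability that $\mu_m(B)-\mu(B)>\epsilon$ for
some union $B$ of pieces is at most
\[
4^ke^{-2\epsilon^2m}\le4\,(4/e^2)^{\epsilon^2m}.
\]
This is summable in $m$. By the Borel--Cantelli lemma, almost surely there is no
such $B$ once $m$ is large.

Given a partition, let $A$ be the union of those $J_i$ with
$\mu_m(J_i)>\mu(J_i)$, and let $B\supseteq A$ be the union of the pieces that
meet $A$. A piece that meets both $A$ and its complement is an open interval
containing one of the at most $S-1$ division points of the partition. Hence
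$\mu(B)\le\mu(A)+S/k$, and
\[
\frac12\sum_{i=1}^S|\mu_m(J_i)-\mu(J_i)|=\mu_m(A)-\mu(A)
\le\mu_m(B)-\mu(B)+\frac Sk\le\epsilon+\frac S{\epsilon^2m}.\qedhere
\]
\end{proof}

The second lemma says that the bins become fine enough to describe any density.
For $f\in L_1(R)$, let $\rho(f)$ be the $L_1(R)$ distance from $f$ to the linear
space of functions that are constant on each bin.

\begin{lemma}\label{lem:approx}
With probability one, $\rho(f)\to0$ for every $f\in L_1(R)$, along every
sequence of pairs $(r,l)$ with $T\to\infty$.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:sampling} for $\mu=R$. Since $\rho$ is a
seminorm with $\rho(f)\le\|f\|_1$ and step functions are dense, it is enough to
treat $f=\mathbf 1_{(-\infty,x]}$. Let $u$ be the largest cut point not
exceeding $x$, or $-\infty$ if there is none, and put $J=(u,x]$. The function
$\mathbf 1_{(-\infty,u]}$ is constant on each bin, so $\rho(f)\le R(J)$. The
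interval $J$ contains no cut point, so it contains at most $l$ of
$c_1,\dots,c_r$. Therefore
\[
\rho(f)\le R(J)\le l/r+|R_r(J)-R(J)| .
\]
By \eqref{eq:spacing}, $l/r\to0$ and $r\to\infty$. The last term tends to zero
by Lemma~\ref{lem:sampling} with $S\le3$.
\end{proof}

A triangle inequality now gives the main result.

\begin{theorem}\label{thm:main}
Let $P,Q\ll R$ be probability measures on $\mathbb R$, with samples and
estimators as in Section~\ref{estimator}. With probability one,
\[
\hat H\to H(P,Q)\qquad\text{and}\qquad\widehat{TV}\to TV(P,Q)
\]
along every sequence of parameters $(m,n,r,l)$ such that $T\to\infty$ and
$T/\min(m,n)\to0$.
\end{theorem}

\begin{proof}
Take $\alpha=1$ for total variation and $\alpha=2$ for Hellinger distance. For
two nonnegative vectors in $\mathbb R^T$, or two nonnegative functions in
$L_1(R)$, put $d(v,w)=\|v^{1/\alpha}-w^{1/\alpha}\|_\alpha$. Then $d$ obeys the
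triangle inequality, and $(\sqrt x-\sqrt y)^2\le|x-y|$ gives the familiar bound
\begin{equation}\label{eq:holder}
d(v,w)^\alpha\le\|v-w\|_1 .
\end{equation}
With $\bm p=(P_m(I_i))_i$ and $\bm q=(Q_n(I_i))_i$, the claim is that
$d(\bm p,\bm q)\to d(p,q)$.

Work on the event of Lemma~\ref{lem:sampling} for $P$, $Q$ and $R$. By
Lemma~\ref{lem:approx}, along the sequence we can choose functions $g$ and $h$,
constant on each bin, with $\|p-g\|_1\to0$ and $\|q-h\|_1\to0$. Taking positive
parts, we may assume $g,h\ge0$. Let $\bm g$ and $\bm h$ be the vectors of their
$R$-integrals over the bins. As $g$ and $h$ are constant on each bin,
$d(\bm g,\bm h)=d(g,h)$. Hence
\[
|d(\bm p,\bm q)-d(p,q)|\le
\underbrace{d(\bm p,\bm g)+d(\bm q,\bm h)}_{e_1}
+\underbrace{d(p,g)+d(q,h)}_{e_2}.
\]
We have $e_2\to0$ by \eqref{eq:holder}. Since $T/m\to0$,
Lemma~\ref{lem:sampling} gives
\[
\|\bm p-\bm g\|_1\le\sum_{i=1}^T|P_m(I_i)-P(I_i)|+\|p-g\|_1\to0 ,
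\]
and likewise $\|\bm q-\bm h\|_1\to0$. So $e_1\to0$, again by \eqref{eq:holder}.
\end{proof}

\section{Application to particular sampling regimes}\label{regimes}

\subsection{The original theorem and pooled data}

The theorem of \citet{Cheng2021} assumes $P,Q\ll R$ and $T,l\to\infty$, and
asserts convergence as $m,n,r,T\to\infty$. Their proof fixes a large $T$ and
then lets $r$, $m$ and $n$ grow. Part (a) below gives the theorem in this sense,
uniformly in $r$ and $l$. It therefore covers any order of limits in which $T$
comes last. Part (b) shows that their hypotheses also give a joint limit when
the two samples are not negligible next to the reference sample. Part (c) covers
a reference sample formed, as in their application, by pooling observational
units. Such a sample need not be i.i.d.

\begin{corollary}\label{cor:regimes}
In the setting of Theorem~\ref{thm:main}, let
$E=|\hat H-H(P,Q)|+|\widehat{TV}-TV(P,Q)|$. The following hold with probability
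one.
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{T\to\infty}\ \limsup_{m,n\to\infty}\
\sup_{(r,l):\,\lceil r/l\rceil=T}E=0$.
\item[(b)] $E\to0$ along every sequence with $T,l\to\infty$ and
$r=O(\min(m,n))$.
\item[(c)] Part (b) remains true if $c_1,\dots,c_r$ is replaced by a list
consisting of $a_1,\dots,a_m$, $b_1,\dots,b_n$ and any $r-m-n$ further real
numbers.
\end{enumerate}
\end{corollary}

\begin{proof}
If (a) failed, we could choose parameters with $T\to\infty$ and $m,n\ge T^2$
along which $E$ stays away from zero, contrary to Theorem~\ref{thm:main}. In
(b), \eqref{eq:spacing} gives $T/\min(m,n)=O(T/r)=O(1/l)\to0$.

For (c), take $R=(P+Q)/2$ as the dominating measure. The distribution of the
reference sample was used only to show that $R(J)\to0$ in
Lemma~\ref{lem:approx}. The interval $J$ still contains at most $l$ members of
the list, so $P_m(J)$ and $Q_n(J)$ are at most $l/\min(m,n)=O(l/r)\to0$.
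Lemma~\ref{lem:sampling} gives $P(J)\to0$ and $Q(J)\to0$, as required.
\end{proof}

\subsection{Necessity of the growth condition}

When there are too many bins, a fixed fraction of one sample falls in bins that
the other sample misses. This is the usual obstruction to consistency of
histograms \citep{Abou1976,Devroye1985}. The next result quantifies it for the
present estimators. It plays no part in the proof of convergence.

\begin{proposition}\label{prop:sharp}
Let $P=Q=R$ have no atoms, and let the samples $(a_j)$ and $(b_j)$ be
independent. Suppose that the reference sample is either independent of both, or
consists of $a_1,\dots,a_m$, $b_1,\dots,b_n$ and $r-m-n$ further independent
draws from $R$. Then, for $T\ge12$,
\[
\min\big\{\mathbb E\,\widehat{TV},\ 2\,\mathbb E\,\hat H^2\big\}
\ge(1-12/T)^{\min(m,n)} .
\]
Consequently, along any nonrandom sequence with $T\to\infty$ and
$T/\min(m,n)\not\to0$, neither estimator converges in probability to the true
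distance $0$.
\end{proposition}

\begin{proof}
By symmetry assume $m\le n$. Let $W$ be the fraction of $b_1,\dots,b_n$ whose
bin contains none of $a_1,\dots,a_m$. Then
$\widehat{TV}=\sum_i(Q_n(I_i)-P_m(I_i))_+\ge W$ and $2\hat H^2\ge W$.

Let $z$ be any one of the $m+n-1$ observations
$a_1,\dots,a_m,b_2,\dots,b_n$. In the pooled case, at most $l-1$ of the $r-1$
equally likely ranks left for $z$ lie in the bin of $b_1$. In the independent
case, $z$ is equally likely to fall in each of the $r+2$ gaps formed by
$c_1,\dots,c_r,b_1$, given the order of these points, and at most $l+2$ gaps lie
in the bin of $b_1$. In both cases $z$ shares the bin of $b_1$ with probability
at most $3l/r\le6/T$. The number $M$ of such observations $z$ in that bin
therefore satisfies $\mathbb EM\le12n/T$.

By exchangeability, given $M$ these observations form a uniformly random
$M$-subset of the $m+n-1$. Since $\mathbb EW$ is the probability that this
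subset avoids $a_1,\dots,a_m$, Jensen's inequality gives
\[
\mathbb EW=\mathbb E\prod_{j=n}^{m+n-1}\Big(1-\frac Mj\Big)_+
\ge\mathbb E\Big[\Big(1-\frac Mn\Big)_+^m\Big]\ge\Big(1-\frac{12}T\Big)^m .
\]
Along a subsequence with $\min(m,n)\le CT$, the bound has limit inferior at
least $e^{-12C}$. Both estimators lie in $[0,1]$, so neither tends to zero in
probability.
\end{proof}

For example, take $m=n=l=j$ and $r=j^3$, so that $T=j^2$. All five parameters
tend to infinity, as the original statement asks. Yet $\widehat{TV}\to1$ in
probability in the setting of Proposition~\ref{prop:sharp}, while $TV(P,Q)=0$.

\section{Conclusions}\label{conclusion}

We have given an elementary proof that quantile-bin estimators of Hellinger and
total variation distance are strongly consistent, for i.i.d.\ real samples with
$P,Q\ll R$, when $T\to\infty$ and $T/\min(m,n)\to0$. This contains the theorem
of \citet{Cheng2021} in the order of limits used in their proof, and the growth
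condition cannot be weakened in general. The proof never uses $l\to\infty$. What
must grow is the average number of points per bin in each of the two samples
being compared.

Two matters are not addressed. The result gives no rate of convergence, for
which one would need quantitative control of the approximation in
Lemma~\ref{lem:approx}. In addition, both lemmas use the order of the real line.
For multivariate partitions, the theory of \citet{Lugosi1996} remains the
natural tool.

\appendix
\section{The two textbook facts}\label{facts}

\paragraph{Hoeffding's bound.}
The function $\psi(t)=\log(1-\theta+\theta e^t)-\theta t$ has
$\psi(0)=\psi'(0)=0$ and $\psi''=w(1-w)\le1/4$, where
$w=\theta e^t/(1-\theta+\theta e^t)$. So $\psi(t)\le t^2/8$. For $t>0$, Markov's
inequality applied to $e^{tX}$ gives
$\Pr(X/m-\theta>\epsilon)\le e^{m(t^2/8-t\epsilon)}$. Take $t=4\epsilon$.

\paragraph{Density of step functions.}
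Consider the Borel sets whose indicators lie in the $L_1(R)$ closure of the step
functions. They include the half-lines $(-\infty,x]$, and they are closed under
proper differences and increasing unions, so they also include $\mathbb R$. By
Dynkin's $\pi$--$\lambda$ theorem they include all Borel sets. The closure
therefore contains all simple functions, and hence equals $L_1(R)$.

\end{document}
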